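\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Clipping the Control Variates:\\ Minimax Utility for Private Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private federated learning algorithms clip each client's update and then randomize it. Hou, Khirirat, Yaqub and Horv\'ath bounded the error of one such algorithm, DP-ScaffNew, on smooth strongly convex problems, assuming exact gradients and a clipping operator that is never active. We remove both assumptions by clipping the control variates instead of the updates. The resulting method satisfies pure local differential privacy, its privacy error does not grow with the number of iterations, and its number of gradient steps scales with $\sqrt\kappa$ rather than with the condition number $\kappa$. We then determine the minimax error of the problem. Let $n=N\epsilon^2/d$ for $N$ clients, privacy budget $\epsilon\le1$ and dimension $d$. If the losses are $\mu$-strongly convex and $L$-smooth, their gradients at the solution have norm at most $\zeta$, and the initial distance is at most $D\ge\zeta/\mu$, then the optimal squared distance is of order $e^{-\Theta(n)}D^2+\zeta^2/(\mu^2n)$. The optimal excess loss is of order $e^{-\Theta(n)}LD^2+(\zeta^2/\mu)(n^{-1}+\kappa n^{-3/2})$. With exact gradients, our method attains both. The lower bounds hold for every interactive protocol, and the results extend to moment bounds on the heterogeneity.
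\end{abstract}

\section{Introduction}

Much of the data on which models are trained is held by parties who cannot share it. Training on such data requires algorithms that communicate rarely and reveal little.

\paragraph{Federated learning.}
In federated learning (FL), clients take local gradient steps and occasionally exchange messages with a server. ScaffNew~\cite{proxskip} corrects each local step by a control variate, which learns the client's gradient at the solution. On problems with condition number $\kappa$, it halves the error in $O(\kappa)$ steps and $O(\sqrt\kappa)$ communication rounds, however heterogeneous the clients are.

\paragraph{Differential privacy.}
Differential privacy (DP)~\cite{dworkroth} limits what the messages reveal about a client. It is usually obtained by clipping each message and adding noise proportional to the clipping threshold. A large threshold therefore costs noise, while a small one biases the gradients~\cite{koloskova}. Strongly convex losses on $\R^d$ have unbounded gradients, so an analysis of them has to account for clipping.

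\paragraph{Privacy-and-utility trade-off.}
Hou et al.~\cite[Theorem 1]{hou} studied DP-ScaffNew, which clips the ScaffNew update at a threshold $C'$ and adds Gaussian noise. For their best step-size and communication probability, they bound the Lyapunov function of ScaffNew after $T$ steps by
\begin{equation}\label{eq:hou}
(1-1/\kappa)^T\psi_0+O\big(C'^2\,T\ln(1/\delta)/\epsilon^2\big).
\end{equation}
They choose the numbers of local steps and rounds by minimizing this bound. The result assumes (A) exact local gradients and (B) that no update is ever clipped. Assumption (B) is a condition on the trajectory, and under Gaussian noise no fixed threshold guarantees it in general. Their work also leaves open how far \eqref{eq:hou} is from the best possible error.

\paragraph{Contributions.}
\begin{itemize}
\item We give a variant of DP-ScaffNew whose guarantee needs neither (A) nor (B) and holds for every threshold (Theorem~\ref{thm:main}). The factor $T\ln(1/\delta)$ in \eqref{eq:hou} disappears, and the number of gradient steps needed to halve the first term drops from $O(\kappa)$ to $O(\sqrt\kappa)$.
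\item We determine the minimax squared distance and the minimax excess loss, up to absolute constants in front and in the exponent (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The former does not depend on $\kappa$. The latter contains a term proportional to $\kappa$ that no amount of computation or communication can remove.
\item We give explicit numbers of local steps and rounds that reach these errors (Corollary~\ref{cor}). Under strong privacy, the number of rounds is independent of $\kappa$.
\end{itemize}

\paragraph{Notations.}
We write $\avg a_i=\frac1N\sum_{i=1}^Na_i$, and $\clip_C$ for the Euclidean projection onto the ball of radius $C$ about the origin. A function is $L$-smooth if its gradient is $L$-Lipschitz. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants only, and $c,c_1,c_2,c_3$ denote positive absolute constants. Throughout,
\[
0<\epsilon\le1,\qquad n:=N\epsilon^2/d\ge1,\qquad \kappa:=L/\mu,\qquad \lambda:=\mu/2 .
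\]

\subsection{Related Work}

\paragraph{Federated learning.}
Control variates for local training appear in SCAFFOLD~\cite{scaffold} and ScaffNew~\cite{proxskip}, and are interpreted as dual variables in~\cite{randprox}. Restricting them to a ball amounts to replacing the consensus constraint by a norm penalty. That penalty was used with subgradient methods for robust and for private aggregation in~\cite{rsa,zhuling}. Our outer loop is an inexact method of multipliers~\cite{rockafellar}. Our inner loop is a noisy form of the accelerated gradient sliding of Lan and Ouyang~\cite{sliding}.

\paragraph{Differential privacy.}
Optimal or nearly optimal rates without a trusted server are known for Lipschitz losses~\cite{lowyraz,gao}. Allocating the privacy budget unevenly over time keeps the error from growing with $T$~\cite{zhangfay}. In our setting, the Lipschitz constant within distance $D$ of the solution can be as large as $\zeta+LD$. Inserting it into the rate for Lipschitz strongly convex losses gives a squared distance of order $(\zeta+LD)^2/(\mu^2n)$, which exceeds ours by $\kappa^2$ already when $D=\zeta/\mu$.

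Without a Lipschitz assumption, Das et al.~\cite{das} treat convex losses, and error-feedback methods~\cite{clip21,islamov,shulgin} treat nonconvex losses. These guarantees are sublinear. Closest to our treatment of clipping is the work of Asi et al.~\cite{asi} in the central model. They replace clipping by the Lipschitz extension of each loss and shrink its constant along with the search radius. For interpolation problems this gives nearly exponential rates, with exponents that deteriorate with the condition number. Lowy~\cite{lowy26} uses the same extension for heavy-tailed gradients. Our method also minimizes a sum of Lipschitz extensions, but it never evaluates one.

For locally private mean estimation, optimal randomizers and rates under moment bounds are due to Duchi et al.~\cite{djw}. Lower bounds for fully interactive protocols appear in~\cite{duchirogers}. The heterogeneity term in our bound on the distance is the corresponding mean-estimation rate. Our lower bound combines the rare informative samples of~\cite{djw} with the group-privacy packing argument of Bun et al.~\cite{bun}. To our knowledge, the minimax excess loss below is new, as is an accelerated method that attains the optimal error while clipping is active.

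\section{DP Federated Learning Algorithm}

We consider the problem
\begin{equation}\label{eq:problem}
\mathop{\text{minimize}}_{x\in\R^d}\ f(x):=\avg f_i(x),
\end{equation}
where client $i$ holds a $\mu$-strongly convex and $L$-smooth loss $f_i$. Let $x^\star$ be the solution.

\paragraph{Local differential privacy.}
A protocol runs for finitely many rounds. Each message of a client depends only on its loss, its private coins and the earlier messages. The transcript consists of all messages, all public coins and the server's output.

\begin{definition}\label{def:dp}
A protocol is locally $(\epsilon,\delta)$-DP if, whenever two instances of \eqref{eq:problem} differ in one loss, the laws $\mathbb P,\mathbb P'$ of their transcripts satisfy $\mathbb P(E)\le e^\epsilon\mathbb P'(E)+\delta$ for all events $E$.
\end{definition}

We use a one-bit, public-coin form of the randomizer of~\cite{djw}. To release a vector $v$ with $\|v\|\le C$ at budget $\epsilon'\le1$, the client receives a public uniform unit vector $\omega$. It sends a sign $\varsigma\in\{\pm1\}$ with mean $\tanh(\epsilon'/2)\,(\|v\|/C)\operatorname{sign}\ip{\omega}{v}$. The server decodes this sign as
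\begin{equation}\label{eq:decode}
\frac{C\,\varsigma\,\omega}{\tanh(\epsilon'/2)\,\E|\omega_1|}.
\end{equation}
The routine $\textsc{Mean}(v_1,\dots,v_N;C,\pi)$ selects each client independently with probability $\pi$, using public coins. A client selected for the $j$-th time in the current run releases $v_i$ at budget $2^{-j}\epsilon/4$. The routine returns the sum of the decoded vectors divided by $N\pi$.

\begin{lemma}[Private averaging]\label{lem:mean}
The vector \eqref{eq:decode} has mean $v$ and norm at most $4C\sqrt d/\epsilon'$, and its release is $(\epsilon',0)$-DP. Now consider calls to \textsc{Mean} on adaptively chosen vectors of norm at most $C$, with fixed rates $\pi$ that sum to at most $1$. Together these calls are locally $(\epsilon/4,0)$-DP. Each call is unbiased for $\avg v_i$ given the past, and has mean squared error $O(C^2/(n\pi))$.
\end{lemma}

\paragraph{Clipped control variates.}
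Fix an initial point $x_0$ and put $g_i(y):=f_i(y)-\frac\lambda2\|y-x_0\|^2$. This function is $\lambda$-strongly convex and $(L-\lambda)$-smooth. The server keeps a model $x$, and client $i$ keeps a model $y_i$ and a control variate $h_i$. For $z=(x,y_1,\dots,y_N)$ and $h=(h_1,\dots,h_N)$ we use the norms
\[
\|z\|^2=\|x\|^2+\avg\|y_i\|^2,\qquad \|h\|^2=\avg\|h_i\|^2,
\]
and the associated inner products. Let $P(z):=\frac\lambda2\|x-x_0\|^2+\avg g_i(y_i)$, and let $z^\circ$ minimize $P(z)+C\avg\|x-y_i\|$. With $h_i^\circ:=\nabla g_i(y_i^\circ)$, the optimality conditions are
\begin{equation}\label{eq:kkt}
\lambda(x^\circ-x_0)+\avg h_i^\circ=0,\qquad \|h_i^\circ\|\le C,\qquad
\ip{v-h_i^\circ}{x^\circ-y_i^\circ}\le0\ \text{ whenever }\|v\|\le C .
\end{equation}
Let $h_i^\star:=\nabla g_i(x^\star)=\nabla f_i(x^\star)-\lambda(x^\star-x_0)$. If $C\ge\max_i\|h_i^\star\|$, then $(x^\star,\dots,x^\star)$ satisfies \eqref{eq:kkt}, so it equals $z^\circ$ and $h^\circ=h^\star$. This condition on $C$ involves neither $L$ nor the iterates.

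Algorithm~\ref{alg:main} computes $z^\circ$ in $S$ stages. Stage $s$ has $K_s$ rounds of $\tau$ local steps each, where
\begin{equation}\label{eq:params}
\beta_s:=\min\{4^s\lambda,3L\},\qquad K_s:=\Big\lceil16\max\big\{\sqrt{\beta_s/\lambda},\ \sqrt\kappa/\tau\big\}\Big\rceil .
\end{equation}
With $A:=16/\lambda$, step $t$ of this stage, lying in round $k$, uses the weights
\begin{equation}\label{eq:weights}
A_t:=\frac{At^2}{(K_s\tau)^2},\qquad a_t:=A_t-A_{t-1},\qquad B_k:=A_{k\tau}-A_{(k-1)\tau},\qquad \alpha_t:=\frac{a_t}{B_k}.
\end{equation}
Each party stores and updates only its own block of each vector. As in ScaffNew, a client moves along its stochastic gradient $\widehat\nabla g_i$ minus its control variate. Clipping is now the projection step of a dual ascent method, which is why it is compatible with convergence.

\begin{algorithm}[t]
\caption{Private local training with clipped control variates}\label{alg:main}
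\begin{algorithmic}[1]
\STATE \textbf{Input:} initial point $x_0$, threshold $C>0$, number of stages $S\ge1$, local steps $\tau\ge1$
\STATE Set $z_0=(x_0,\dots,x_0)$ and $h_0=0$
\FOR{$s=1,\dots,S$}
\STATE Set $\bar z_0=v_0=w_0=z_{s-1}$
\FOR{each round $k=1,\dots,K_s$}
\STATE Set $\tilde z_k=(\tilde x,\tilde y_1,\dots,\tilde y_N)=(A_{(k-1)\tau}\bar z_{(k-1)\tau}+B_kw_{k-1})/A_{k\tau}$ and broadcast $\tilde x$
\STATE Client $i$ sets $\tilde h_i=\clip_C\big(h_{s-1,i}+\beta_s(\tilde x-\tilde y_i)\big)$
\STATE The server obtains $\hat h=\textsc{Mean}(\tilde h_1,\dots,\tilde h_N;\,C,\,2^{s-S-1}/K_s)$
\FOR{each local step $t=(k-1)\tau+1,\dots,k\tau$}
\STATE $\hat z_t=(\hat x,\hat y_1,\dots,\hat y_N)=(A_{t-1}\bar z_{t-1}+a_tv_{t-1})/A_t$
\STATE $G_t=\big(\lambda(\hat x-x_0)+\hat h,\ \widehat\nabla g_1(\hat y_1)-\tilde h_1,\dots,\widehat\nabla g_N(\hat y_N)-\tilde h_N\big)$
\STATE $v_t=(v_{t-1}+\alpha_tw_{k-1}-a_tG_t)/(1+\alpha_t)$ and $\bar z_t=(A_{t-1}\bar z_{t-1}+a_tv_t)/A_t$
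\ENDFOR
\STATE $w_k=\sum_{t=(k-1)\tau+1}^{k\tau}\alpha_tv_t$
\ENDFOR
\STATE Set $z_s=(x_s,y_{s,1},\dots,y_{s,N})=\bar z_{K_s\tau}$ and broadcast $x_s$
\STATE Client $i$ sets $h_{s,i}=\clip_C\big(h_{s-1,i}+\beta_s(x_s-y_{s,i})\big)$
\ENDFOR
\STATE \textbf{return} $x_S$
\end{algorithmic}
\end{algorithm}

We now state the guarantees. Their proofs are in the appendix.

\begin{theorem}[Utility with active clipping]\label{thm:main}
Suppose that, given the past, each stochastic gradient is unbiased with variance at most $\sigma_g^2$. Let
\[
\psi_s:=\|z_s-z^\circ\|^2+\frac{\|h_s-h^\circ\|^2}{\lambda\beta_s}.
\]
For all $x_0$, $C$, $S$ and $\tau$, Algorithm~\ref{alg:main} is locally $(\epsilon/4,0)$-DP and satisfies
\begin{equation}\label{eq:main}
\E[\psi_S]\le4^{-S}\psi_0+O\Big(\frac{C^2}{\mu^2n}+\frac{\sigma_g^2}{\mu^2\tau K_S}\Big),
\qquad
\|x^\circ-x^\star\|\le\frac4{\mu N}\sum_{i:\,\|h_i^\star\|>C}\|h_i^\star\| .
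\end{equation}
\end{theorem}

For $C\ge\max_i\|h_i^\star\|$ there is no bias, however often clipping is active. In that case $\psi_s$ measures the errors of the local models and of the control variates, as the Lyapunov function of~\cite{hou} does. It is averaged rather than summed over the clients. Its weight $1/(\lambda\beta_s)$ is at least $2/3$ of the weight $1/(\mu L)$ used there. With $\tau=1$, a stage takes $O(\sqrt\kappa)$ gradient steps.

To compare the privacy terms, let $\zeta=\max_i\|\nabla f_i(x^\star)\|$. At the solution, DP-ScaffNew transmits $-\nabla f_i(x^\star)/\sqrt{\mu L}$, so inactive clipping requires $C'\ge\zeta/\sqrt{\mu L}$. The second term of \eqref{eq:hou} should also carry a factor $d$, since its proof counts the noise variance of a single coordinate. Per client, that term is then at least of order $(T/\kappa)\ln(1/\delta)\cdot\zeta^2/(\mu^2n)$. Our privacy term is $O(\zeta^2/(\mu^2n))$ as soon as $\|x_0-x^\star\|\lesssim\zeta/\mu$. We next remove this condition on $x_0$.

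\paragraph{Minimax utility.}
For $q\in[2,\infty]$, $D>0$ and $0\le\zeta\le\mu D$, let $\mathcal F_q(\zeta,D)$ be the set of instances of \eqref{eq:problem} with
\[
\|x^\star\|\le D,\qquad\big(\avg\|\nabla f_i(x^\star)\|^q\big)^{1/q}\le\zeta ,
\]
where $q=\infty$ means the maximum. Every instance belongs to such a class, and $q=2$ gives the usual measure of heterogeneity at the optimum. Define
\[
r:=\frac\zeta\mu\,n^{-\frac12+\frac1{2q}} .
\]

Algorithm~\ref{alg:full} first finds a good initial point. Its search radius can grow as well as shrink, which corrects earlier mistakes as in noisy binary search~\cite{feige}. The algorithm then runs Algorithm~\ref{alg:main} three times. Both of its selection steps use the majority principle of Nemirovski and Yudin~\cite{ny}.

\begin{algorithm}[t]
\caption{The complete method}\label{alg:full}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $q,\zeta,D$, an integer $m\ge0$, local steps $\tau\ge1$
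\STATE Client $i$ computes $u_i$ with $\|u_i-x_i^\star\|\le2^{-m}\|x_i^\star\|$, where $x_i^\star$ minimizes $f_i$
\STATE Set $\bar\rho=c_2(\zeta/\mu+2^{-m}D)$, $x=0$ and $\rho=\max\{3D,\bar\rho\}$
\FOR{$4m$ rounds}
\STATE Record $x$, and draw $\lfloor N/(8m)\rfloor$ clients uniformly from those not drawn before
\STATE Each of them releases $\clip_\rho(u_i-x)$ by \eqref{eq:decode}, with radius $\rho$ and budget $\epsilon/4$
\STATE Let $v$ be $\clip_\rho$ of the average of the decoded vectors
\STATE If $\|v\|>0.9\rho$, set $\rho\leftarrow2\rho$; otherwise set $x\leftarrow x+v$ and $\rho\leftarrow\max\{\rho/2,\bar\rho\}$
\ENDFOR
\STATE Pick a record $x$ within distance $\bar\rho$ of more than $2m$ records ($x=0$ if there is none)
\STATE Run Algorithm~\ref{alg:main} three times independently, with $x_0=\clip_D(x)$, $C=2(\zeta n^{1/(2q)}+\mu\bar\rho)$ and $S=\lceil\log_4(2n)\rceil$
\STATE \textbf{return} a member $x_{\rm out}$ of the closest pair among the three outputs
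\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bounds]\label{thm:upper}
There are constants $c_1,c_2$ such that, for $0\le m\le c_1n$ and every $\tau$, Algorithm~\ref{alg:full} with exact gradients is locally $(\epsilon,0)$-DP and satisfies, on $\mathcal F_q(\zeta,D)$,
\begin{align*}
\E\|x_{\rm out}-x^\star\|^2&\lesssim4^{-m}D^2+r^2,\\
\E[f(x_{\rm out})-f(x^\star)]&\lesssim4^{-m}LD^2+\big(\mu+L/\sqrt n\big)r^2 .
\end{align*}
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\delta\le1/(24N^2)$. Every locally $(\epsilon,\delta)$-DP protocol, with any number of rounds and unlimited local computation, satisfies
\begin{align*}
\sup_{\mathcal F_q(\zeta,D)}\E\|x_{\rm out}-x^\star\|^2&\gtrsim e^{-cn}D^2+r^2,\\
\sup_{\mathcal F_q(\zeta,D)}\E[f(x_{\rm out})-f(x^\star)]&\gtrsim e^{-cn}LD^2+\big(\mu+L/\sqrt n\big)r^2 .
\end{align*}
\end{theorem}

The two theorems match for $m=\lfloor c_1n\rfloor$, in every dimension and for every $\kappa$. They identify the best possible form of both terms in \eqref{eq:hou}. In particular, a private method can reduce the initial error by a factor $e^{-\Theta(n)}$ and no further, even when all clients are identical.

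Smoothness alone would turn the bound on the distance into an excess loss of $Lr^2$. Theorem~\ref{thm:upper} improves on this by a factor of order $\min\{\kappa,\sqrt n\}$. The remaining term $Lr^2/\sqrt n$ has a simple cause. A fraction $n^{-1/2}$ of the clients is too small for a private protocol to learn from, yet these clients can each have curvature $L$.

\paragraph{Values of $\tau$ and $m$ that reach the optimal error.}
The bounds of Theorem~\ref{thm:upper} hold for all $\tau$, so we choose $\tau$ to keep both communication and computation small.

\begin{corollary}\label{cor}
Run Algorithm~\ref{alg:full} with
\[
\tau^\star=\bigg\lceil\frac{\ln(2n)}{\ln(1+\sqrt{n/\kappa})}\bigg\rceil,\qquad
m^\star=\min\big\{\lceil\log_2(n^{1/4}D/r)\rceil,\ \lfloor c_1n\rfloor\big\},
\]
where the first entry of the minimum is $\infty$ if $r=0$. Then it attains both bounds of Theorem~\ref{thm:lower}, up to constants in front and in the exponent. It uses
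\[
O\big(m^\star+\sqrt\kappa\,\ln(1+\sqrt{n/\kappa})\big)\text{ rounds}\quad\text{and}\quad
O\big(\sqrt\kappa\,(m^\star+\ln(2n))\big)\text{ gradients per client.}
\]
Each client sends at most four bits in expectation.
\end{corollary}

The tuning in~\cite[Corollary 1]{hou} takes $\sqrt\kappa$ local steps per round in expectation, whatever the privacy budget. Up to a logarithmic factor, it uses $\sqrt\kappa$ rounds and $\kappa$ gradients. When $n\le\kappa$, Corollary~\ref{cor} uses only $O(m^\star+\sqrt n)$ rounds, and $\tau^\star$ is of order $\sqrt{\kappa/n}\,\ln(2n)$. Stronger privacy thus leads to more local steps and fewer rounds, a trend that Hou et al.\ observed in their experiments.

\section{Conclusion}
Clipping the control variates yields a private local training method that converges linearly with no assumption on its trajectory. Combined with a search for the initial point, it is minimax optimal in both distance and loss. Several questions remain. We do not prove that the counts in Corollary~\ref{cor} are the smallest possible, and the term in $\sigma_g^2$ in \eqref{eq:main} does not improve with $N$. The method also needs to know $\mu,L,\zeta$ and $D$. Our constants are large, and we have not evaluated the method experimentally.

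\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:mean}}
By rotation invariance, $\E[\omega\operatorname{sign}\ip\omega v]=\E|\omega_1|\,v/\|v\|$ for $v\neq0$, so \eqref{eq:decode} has mean $v$. H\"older's inequality with $\E\omega_1^2=1/d$ and $\E\omega_1^4\le3/d^2$ gives $\E|\omega_1|\ge(3d)^{-1/2}$. Together with $\tanh(\epsilon'/2)\ge0.46\epsilon'$, this bounds the norm.

Whatever the state of the client, each sign has probability between $(1-\tanh(\epsilon'/2))/2$ and $(1+\tanh(\epsilon'/2))/2$. The ratio of these numbers is $e^{\epsilon'}$. Changing one loss therefore changes the likelihood of a transcript by a factor of at most $\exp(\sum_j2^{-j}\epsilon/4)=e^{\epsilon/4}$.

Given the past, the clients' contributions to a call are independent, with means $v_i/N$. Let $J_i$ be the number of earlier selections of client $i$, and let $\pi'$ range over the earlier rates. Then $\E4^{J_i}=\prod_{\pi'}(1+3\pi')\le e^3$. The mean squared error is at most
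\[
\frac1{N^2\pi}\sum_i\frac{256\,C^2d}{\epsilon^2}\,\E4^{J_i+1}\le\frac{1024e^3C^2}{n\pi}.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:main}}
The rates in Algorithm~\ref{alg:main} sum to $\sum_{s\le S}2^{s-S-1}<1$, so privacy follows from Lemma~\ref{lem:mean}.

Let $Mz:=(x-y_1,\dots,x-y_N)$. Then $\|Mz\|^2\le2\|z\|^2$, and the adjoint of $M$ is $M^*h=(\avg h_i,-h_1,\dots,-h_N)$. With $\mathcal H:=\{h:\max_i\|h_i\|\le C\}$, define
\begin{equation}\label{eq:Q}
Q_s(z):=\max_{h\in\mathcal H}\Big\{\ip h{Mz}-\frac{\|h-h_{s-1}\|^2}{2\beta_s}\Big\},\qquad\Phi_s:=P+Q_s .
\end{equation}
The maximizer $H(z)$ has blocks $\clip_C(h_{s-1,i}+\beta_s(x-y_i))$, and $\nabla Q_s(z)=M^*H(z)$. Hence $Q_s$ is convex and $2\beta_s$-smooth. The function $P$ is $\lambda$-strongly convex and $L$-smooth, with $\nabla P(z)=(\lambda(x-x_0),\nabla g_1(y_1),\dots,\nabla g_N(y_N))$. Thus, at step $t$ of round $k$,
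\[
G_t=\nabla P(\hat z_t)+\nabla Q_s(\tilde z_k)+\chi_t+\xi_k ,
\]
where $\chi_t$ is the error of the stochastic gradients and $\xi_k$ is the error of \textsc{Mean}, placed in the first block.

\begin{lemma}[One stage]\label{lem:stage}
For every square-integrable $u$ determined before stage $s$,
\[
\E[\Phi_s(z_s)-\Phi_s(u)]\le\frac{\E\|z_{s-1}-u\|^2}{A}+\nu_s,\qquad\text{where}\quad
\nu_s\lesssim\frac{2^{S-s}}\mu\Big(\frac{C^2}n+\frac{\sigma_g^2}{\tau K_S}\Big).
\]
\end{lemma}
\begin{proof}
Let $F$ be convex and $L_F$-smooth, and let $W'=W+a$ with $W\ge0$ and $a>0$. Put $z'=(Wz+av')/W'$ and $\hat z=(Wz+av)/W'$. Smoothness between $\hat z$ and $z'$, followed by convexity at $z$ and at $u$, gives
\begin{equation}\label{eq:acc}
W'[F(z')-F(u)]\le W[F(z)-F(u)]+a\ip{\nabla F(\hat z)}{v'-u}+\frac{L_Fa^2}{2W'}\|v'-v\|^2 .
\end{equation}
Apply \eqref{eq:acc} to $P$ at every step. Apply it also to $Q_s$ at every round, which is possible because $A_{k\tau}\bar z_{k\tau}=A_{(k-1)\tau}\bar z_{(k-1)\tau}+B_kw_k$. By \eqref{eq:params} and \eqref{eq:weights}, the last coefficients are
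\[
\frac{La_t^2}{2A_t}\le\frac{2LA}{(K_s\tau)^2}\le\frac14,\qquad
\frac{\beta_sB_k^2}{A_{k\tau}}\le\frac{4\beta_sA}{K_s^2}\le\frac14 .
\]
Let $V:=\sum_t\|v_t-v_{t-1}\|^2+\sum_k\|w_k-w_{k-1}\|^2$. Within round $k$ we have $B_k(w_k-u)=\sum_ta_t(v_t-u)$. Summing all the inequalities therefore yields
\begin{equation}\label{eq:sum}
A[\Phi_s(z_s)-\Phi_s(u)]\le\sum_ta_t\ip{G_t-\chi_t}{v_t-u}-\sum_kB_k\ip{\xi_k}{w_k-u}+\frac V4 .
\end{equation}

The update of $v_t$ says that $a_tG_t=(v_{t-1}-v_t)+\alpha_t(w_{k-1}-v_t)$. Hence
\begin{align*}
2a_t\ip{G_t}{v_t-u}={}&\|v_{t-1}-u\|^2-\|v_t-u\|^2-\|v_t-v_{t-1}\|^2\\
&+\alpha_t\big(\|w_{k-1}-u\|^2-\|v_t-u\|^2-\|v_t-w_{k-1}\|^2\big).
\end{align*}
The $\alpha_t$ of one round sum to $1$. By Jensen's inequality, the second line sums over round $k$ to at most $\|w_{k-1}-u\|^2-\|w_k-u\|^2-\|w_k-w_{k-1}\|^2$. Telescoping gives
\[
\sum_ta_t\ip{G_t}{v_t-u}\le\|z_{s-1}-u\|^2-V/2 .
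\]

For the noise, Young's inequality gives
\[
-B_k\ip{\xi_k}{w_k-u}\le-B_k\ip{\xi_k}{w_{k-1}-u}+B_k^2\|\xi_k\|^2+\tfrac14\|w_k-w_{k-1}\|^2,
\]
and the first term on the right has mean zero. The same holds with $(a_t,\chi_t,v_t)$ in place of $(B_k,\xi_k,w_k)$. When we insert these bounds into \eqref{eq:sum}, the terms in $V$ cancel. This proves the claim with
\[
\nu_s=\frac1A\Big(\sum_kB_k^2\,\E\|\xi_k\|^2+\sigma_g^2\sum_ta_t^2\Big).
\]
The bound on $\nu_s$ follows from $B_k\le2A/K_s$, $a_t\le2A/(K_s\tau)$, $K_S\le2^{S-s}K_s$, and $\E\|\xi_k\|^2\lesssim2^{S-s}K_sC^2/n$, the last by Lemma~\ref{lem:mean}.
\end{proof}

We now show that each stage contracts $\psi$. Write $\beta=\beta_s$, $e=h_{s-1}-h^\circ$, $\eta=1/(L+\beta)$ and $\Phi^\circ:=P(z^\circ)+\ip{h^\circ}{Mz^\circ}$. We apply Lemma~\ref{lem:stage} with
\[
u=(x^\circ,\ y_1^\circ+\eta e_1,\dots,y_N^\circ+\eta e_N),\qquad\text{so that}\quad Mu=Mz^\circ-\eta e .
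\]
This point satisfies
\begin{align*}
P(u)&\le P(z^\circ)+\eta\ip{h^\circ}e+\tfrac12(L-\lambda)\eta^2\|e\|^2,\\
Q_s(u)&\le\ip{h^\circ}{Mz^\circ}-\eta\ip{h_{s-1}}e+\tfrac12\beta\eta^2\|e\|^2,\\
\|z_{s-1}-u\|^2/A&\le\tfrac\lambda8\|z_{s-1}-z^\circ\|^2+\tfrac\lambda8\eta^2\|e\|^2 .
\end{align*}
The first line is the smoothness of the $g_i$. For the second, bound $\ip h{Mz^\circ}$ by $\ip{h^\circ}{Mz^\circ}$ using \eqref{eq:kkt}, and maximize the rest of \eqref{eq:Q} over all $h$. The terms in $e$ add up to at most $(-\eta+\frac12(L+\beta)\eta^2)\|e\|^2$. Therefore
\begin{equation}\label{eq:up}
\E[\Phi_s(z_s)]-\Phi^\circ\le\frac\lambda8\E\|z_{s-1}-z^\circ\|^2-\frac{\E\|e\|^2}{2(L+\beta)}+\nu_s .
\end{equation}

For a lower bound, note that the objective in \eqref{eq:Q} is $1/\beta$-strongly concave, and that at $z=z_s$ its maximizer is $h_s$. Also, by \eqref{eq:kkt}, $z^\circ$ minimizes the $\lambda$-strongly convex function $P(z)+\ip{h^\circ}{Mz}$. Comparing $h_s$ with $h^\circ$ in \eqref{eq:Q} thus gives
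\begin{equation}\label{eq:low}
\Phi_s(z_s)-\Phi^\circ\ge\frac\lambda2\|z_s-z^\circ\|^2+\frac{\|h_s-h^\circ\|^2-\|e\|^2}{2\beta}=\frac\lambda2\psi_s-\frac{\|e\|^2}{2\beta}.
\end{equation}
Either $\beta_s=4\beta_{s-1}$ or $\beta_s=3L\ge\beta_{s-1}$. In both cases
\[
\frac1\beta-\frac1{L+\beta}=\frac1{\beta(1+\beta/L)}\le\frac1{4\beta_{s-1}} .
\]
So \eqref{eq:up} and \eqref{eq:low} imply $\E\psi_s\le\frac14\E\psi_{s-1}+2\nu_s/\lambda$. Unrolling this recursion gives, for $0\le s\le S$,
\begin{equation}\label{eq:rec}
\E\psi_s\le4^{-s}\psi_0+2^{S-s}\,O\Big(\frac{C^2}{\mu^2n}+\frac{\sigma_g^2}{\mu^2\tau K_S}\Big).
\end{equation}
The case $s=S$ is the first claim in \eqref{eq:main}. The second follows from the next lemma with $\mathcal I=\{i:\|h_i^\star\|>C\}$.

\begin{lemma}[Bias]\label{lem:bias}
Let $\mathcal I$ contain every $i$ with $\|h_i^\star\|>C$, and let $b:=\frac1N\sum_{i\in\mathcal I}(C+\|h_i^\star\|)$. Then
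\[
\|x^\circ-x^\star\|\le\frac b\lambda,\qquad
\frac1N\sum_{i\notin\mathcal I}\|h_i^\circ-h_i^\star\|^2\le\frac{Lb^2}\lambda,\qquad
\Big\|\frac1N\sum_{i\notin\mathcal I}(h_i^\circ-h_i^\star)\Big\|\le2b .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:kkt} and $\nabla f(x^\star)=0$, we have $\avg(h_i^\circ-h_i^\star)=-\lambda(x^\circ-x^\star)$. The clients in $\mathcal I$ contribute a vector of norm at most $b$ to this average. For $i\notin\mathcal I$, \eqref{eq:kkt} with $v=h_i^\star$ and the cocoercivity of $\nabla g_i$ give
\[
\ip{h_i^\circ-h_i^\star}{x^\circ-x^\star}\ge\ip{h_i^\circ-h_i^\star}{y_i^\circ-x^\star}\ge\|h_i^\circ-h_i^\star\|^2/L .
\]
Hence $\lambda\|x^\circ-x^\star\|^2+\frac1{NL}\sum_{i\notin\mathcal I}\|h_i^\circ-h_i^\star\|^2\le b\|x^\circ-x^\star\|$, which gives the first two bounds. The third quantity is at most $\lambda\|x^\circ-x^\star\|+b\le2b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
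The search and each of the three runs spend at most $\epsilon/4$ per client, so the method is locally $(\epsilon,0)$-DP.

\paragraph{Step 1: the initial point.}
We show that
\begin{equation}\label{eq:start}
\Pr(\|x_0-x^\star\|>2\bar\rho)\le16^{-m}.
\end{equation}
Let $m\ge1$, as otherwise there is nothing to prove. Strong convexity gives $\|x_i^\star-x^\star\|\le\|\nabla f_i(x^\star)\|/\mu$. Hence $\avg\|u_i-x^\star\|\le2\zeta/\mu+2^{-m}D\le2\bar\rho/c_2$.

Call a round \emph{accurate} if $\|v-\clip_\rho(x^\star-x)\|\le\rho/20$. Clipping is nonexpansive, $\rho\ge\bar\rho$, and at least half of the clients are always unused. By Lemma~\ref{lem:mean}, the expectation of $\|v-\clip_\rho(x^\star-x)\|$ given the past is therefore at most
\[
\frac{16\rho\sqrt d}{\epsilon\sqrt{\lfloor N/(8m)\rfloor}}+2\avg\|u_i-x^\star\|\le\big(64\sqrt{c_1}+4/c_2\big)\rho .
\]
Here we used $c_1\le1/8$, so that $N\ge n\ge8m$. Choose $c_1$ small and $c_2\ge3$ large. By Markov's inequality, each round is then inaccurate with conditional probability at most $2^{-56}$. A union bound over subsets of rounds shows that the number $F$ of inaccurate rounds satisfies $\Pr(F\ge m/7)\le2^{4m}2^{-8m}=16^{-m}$.

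Let $a=\|x-x^\star\|$, and consider the potential $U:=\max\{\rho,8a^2/\rho\}$. It satisfies $U\ge\bar\rho$ and $U\ge2a$, and initially $U=\rho\le2^m\bar\rho$. There are three cases.
\begin{itemize}
\item The round is accurate and $\|v\|>0.9\rho$. Then $a>0.85\rho$, so $U=8a^2/\rho$, and the new potential is $\max\{2\rho,4a^2/\rho\}=U/2$.
\item The round is accurate and $\|v\|\le0.9\rho$. Then $x^\star-x$ was not clipped, so the new distance is at most $\rho/20$. The new potential is $\max\{\rho/2,\bar\rho\}\le\max\{U/2,\bar\rho\}$.
\item The round is inaccurate. The new potential is at most $\max\{2\rho,16(a+\rho)^2/\rho\}\le36U$.
\end{itemize}
So the nonnegative integer $\lceil\log_2(U/\bar\rho)\rceil$ starts at no more than $m$. It rises by at most $6$ in an inaccurate round. In an accurate round it falls if it is positive, and stays at zero otherwise. Hence at most $m+7F$ rounds begin with $U>\bar\rho$.

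If $F<m/7$, more than $2m$ of the $4m$ records thus lie within $\bar\rho/2$ of $x^\star$. A record that qualifies for selection then exists, and every such record is within $3\bar\rho/2$ of $x^\star$. Applying $\clip_D$ does not increase this distance, which proves \eqref{eq:start}.

\paragraph{Step 2: the distance.}
Condition on $x_0$ and consider one run. Put
\[
Y:=\frac{C^2}{\mu^2n}\lesssim r^2+4^{-m}D^2\lesssim D^2 .
\]
By \eqref{eq:kkt} and the strong convexity of $g_i$, we have $\|x^\circ-x_0\|\le C/\lambda$ and $\|y_i^\circ-x^\star\|\le(C+\|h_i^\star\|)/\lambda$. Since $q\ge2$, we also have $\|h^\star\|\le\zeta+\lambda\|x_0-x^\star\|$. As $\beta_0=\lambda$ and $\zeta\le C$, it follows that $\psi_0\lesssim C^2/\mu^2+\|x_0-x^\star\|^2$. By \eqref{eq:rec} and $4^S\ge2n$,
\begin{equation}\label{eq:psi}
\E\psi_{S-1}+\E\psi_S\lesssim Y+\|x_0-x^\star\|^2/n .
\end{equation}

We always have $\|x_0-x^\star\|\le2D$. So \eqref{eq:main} gives $\|x^\circ-x^\star\|\lesssim D$, and \eqref{eq:psi} gives $\E\|x_S-x^\star\|^2\lesssim D^2$ for each run. The event in \eqref{eq:start} therefore contributes $O(16^{-m}D^2)$ to the squared distance. By smoothness, it contributes $O(16^{-m}LD^2)$ to the excess loss.

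From now on assume $\|x_0-x^\star\|\le2\bar\rho$, and let $\mathcal I:=\{i:\|\nabla f_i(x^\star)\|>\zeta n^{1/(2q)}\}$. For $i\notin\mathcal I$ we have $\|h_i^\star\|\le C/2$. Markov's and H\"older's inequalities give
\[
\frac{|\mathcal I|}N\le\frac1{\sqrt n},\qquad
b\le\frac{C+\mu\bar\rho+\zeta n^{1/(2q)}}{\sqrt n}=\frac{3C}{2\sqrt n}.
\]
By Lemma~\ref{lem:bias} and \eqref{eq:psi}, each run satisfies
\begin{equation}\label{eq:dist}
\E\|x_S-x^\star\|^2\lesssim Y .
\end{equation}
Summing over the three runs proves the first bound of the theorem.

\paragraph{Step 3: the local models.}
For one run, write $z_S=(x,y_1,\dots,y_N)$, $\beta=\beta_S$ and $\Delta_i=x-y_i$. Define
\begin{gather*}
\mathcal D_i(y):=g_i(y)-g_i(x^\star)-\ip{h_i^\star}{y-x^\star}\ge0,\qquad
\phi_i:=\min\{\beta\|\Delta_i\|^2,\,C\|\Delta_i\|\},\\
\Gamma:=\frac1N\sum_{i\notin\mathcal I}\Big(\mathcal D_i(y_i)+\frac{\phi_i}4\Big).
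\end{gather*}
We claim that $\E\Gamma\lesssim\mu Y$.

Let $t_i:=\clip_{C/2}(\beta\Delta_i/2)$. Then $\ip{t_i}{\Delta_i}=\phi_i/2$ and $\|t_i\|^2/\beta\le\phi_i/4$. Define $h'\in\mathcal H$ by $h_i'=h_i^\star+t_i$ for $i\notin\mathcal I$, and $h_i'=h_i^\circ$ for $i\in\mathcal I$. Using $h'$ in \eqref{eq:Q}, and then \eqref{eq:kkt}, we obtain
\[
\Phi_S(z_S)-\Phi^\circ\ge\frac\lambda2\|x-x^\circ\|^2+\avg\mathcal E_i+\avg\ip{h_i'-h_i^\circ}{\Delta_i}-\frac{\|h'-h_{S-1}\|^2}{2\beta},
\]
where $\mathcal E_i:=g_i(y_i)-g_i(y_i^\circ)-\ip{h_i^\circ}{y_i-y_i^\circ}\ge0$. Convexity gives $g_i(x^\star)\ge g_i(y_i^\circ)+\ip{h_i^\circ}{x^\star-y_i^\circ}$, and hence
\[
\mathcal E_i+\ip{h_i^\star-h_i^\circ}{\Delta_i}\ge\mathcal D_i(y_i)+\ip{h_i^\star-h_i^\circ}{x-x^\star}.
\]
For $i\notin\mathcal I$ we use this inequality together with
\[
\tfrac12\|h_i'-h_{S-1,i}\|^2\le\|t_i\|^2+2\|h_i^\star-h_i^\circ\|^2+2\|h_i^\circ-h_{S-1,i}\|^2 .
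\]
With the third bound of Lemma~\ref{lem:bias}, the result is
\[
\Gamma\le[\Phi_S(z_S)-\Phi^\circ]+2b\|x-x^\star\|+\frac2\beta\|h_{S-1}-h^\circ\|^2+\frac2{\beta N}\sum_{i\notin\mathcal I}\|h_i^\circ-h_i^\star\|^2 .
\]
The first three terms have expectation at most $O(\mu Y)$, by \eqref{eq:up}, \eqref{eq:psi} and \eqref{eq:dist}. By Lemma~\ref{lem:bias}, the last term is at most $\frac2\beta\min\{4C^2,Lb^2/\lambda\}$. This is $O(\mu Y)$ because $\beta\ge\min\{2n\lambda,3L\}$. The claim follows.

\paragraph{Step 4: the loss.}
Let $a=\|x-x^\star\|$, so that $f(x)-f(x^\star)=\frac\lambda2a^2+\avg\mathcal D_i(x)$. Each $\mathcal D_i$ is nonnegative and $L$-smooth, and it vanishes at $x^\star$. Hence $\mathcal D_i(x)\le La^2$ and $\|\nabla\mathcal D_i\|^2\le2L\mathcal D_i$. By smoothness and Young's inequality, the latter implies $\mathcal D_i(x)\le2\mathcal D_i(y_i)+L\|\Delta_i\|^2$. Combining the two bounds,
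\[
\mathcal D_i(x)\le2\mathcal D_i(y_i)+L\min\{\|\Delta_i\|^2,\,a\|\Delta_i\|\}\le2\mathcal D_i(y_i)+\Big(\frac L\beta+\frac{La}C\Big)\phi_i .
\]
We use this for $i\notin\mathcal I$, and $\mathcal D_i(x)\le La^2$ for $i\in\mathcal I$. Since $L/\beta\le1+\kappa/n$,
\begin{equation}\label{eq:loss}
f(x)-f(x^\star)\lesssim\Big(\mu+\frac L{\sqrt n}\Big)a^2+\Big(1+\frac\kappa n\Big)\Gamma+\frac LC\,a\Gamma .
\end{equation}

It remains to bound the product $a\Gamma$, which is the purpose of the three runs. Let $(a^{(j)},\Gamma^{(j)})$ belong to run $j$. These pairs are independent given $x_0$. If run $j$ is returned, its output is at least as close to one of the other two outputs as those two are to each other. Hence $a^{(j)}\le2\sum_{l\ne j}a^{(l)}$. For the returned run, therefore,
\[
\E[a\Gamma]\le2\sum_j\sum_{l\ne j}\E[a^{(l)}]\,\E[\Gamma^{(j)}]\lesssim\mu Y^{3/2}=\frac{CY}{\sqrt n}.
\]
We bound the other terms of \eqref{eq:loss} by their sums over the three runs. This gives an expected excess loss of $O((\mu+L/\sqrt n)Y)$. Since $Y\lesssim r^2+4^{-m}D^2$, the proof is complete. \qed

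\subsection{Proof of Theorem~\ref{thm:lower}}
Fix $p\in(0,1]$ and $\theta\in\R^d$. Independently give each client the loss $\frac L2\|x-\theta\|^2$ with probability $p$, and the \emph{null} loss $\frac\mu2\|x\|^2$ otherwise. Let $\mathbb P_\theta$ be the resulting law of the transcript. Let $\mathbb P_\emptyset$ be its law when all losses are null.

\begin{lemma}\label{lem:group}
For every event $E$, we have $\mathbb P_\theta(E)\le\exp\big(c_3(Np^2\epsilon^2+1)\big)\,\mathbb P_\emptyset(E)+1/4$.
\end{lemma}
\begin{proof}
Let $\mathbb P^i$ be the law obtained from $\mathbb P_\theta$ by forcing loss $i$ to be null. Regard the random choice of a loss as one of the client's private coins. The conditional law of a client's next message, given the transcript so far, does not depend on the other clients' losses. Hence, with respect to a common measure, $\mathbb P_\theta$, $\mathbb P_\emptyset$ and $\mathbb P^i$ have densities of the forms $\prod_j\varphi_j$, $\prod_j\varphi_j'$ and $\varphi_i'\prod_{j\ne i}\varphi_j$. Thus $\ell_i:=\ln(\varphi_i/\varphi_i')$ is the log-likelihood ratio of $\mathbb P_\theta$ to $\mathbb P^i$, and $\Lambda:=\sum_i\ell_i$ is that of $\mathbb P_\theta$ to $\mathbb P_\emptyset$.

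We have $\mathbb P_\theta=(1-p)\mathbb P^i+p\mathbb P'$, where $\mathbb P'$ and $\mathbb P^i$ satisfy the inequality of Definition~\ref{def:dp} in both directions. Put $\eta=2p\epsilon\le2$. Since $1+p(e^\epsilon-1)\le e^\eta$ and $1-p+pe^{-\epsilon}\ge e^{-p\epsilon}$, the laws $\mathbb P_\theta$ and $\mathbb P^i$ satisfy that inequality in both directions with parameters $(\eta,p\delta)$.

For $E_i=\{\ell_i>2\eta\}$ this gives $\mathbb P_\theta(E_i)\le e^{-\eta}\mathbb P_\theta(E_i)+p\delta$. As $1-e^{-\eta}\ge\eta/3$, we get $\mathbb P^i(E_i)\le\mathbb P_\theta(E_i)\le3\delta/(2\epsilon)$. The event $\{\ell_i<-2\eta\}$ is handled symmetrically. So $\{|\ell_i|>2\eta\}$ has probability at most $3\delta/\epsilon$ under both laws.

Let $\ell_i'=\ell_i\mathbf 1\{|\ell_i|\le2\eta\}$ and $\Lambda'=\sum_i\ell_i'$, and take expectations under $\mathbb P_\theta$. For $|\ell|\le2\eta$ we have $\ell\le1-e^{-\ell}+O(\eta^2)$. Therefore
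\[
\E\ell_i'\le\mathbb P_\theta(|\ell_i|\le2\eta)-\mathbb P^i(|\ell_i|\le2\eta)+O(\eta^2)\le3\delta/\epsilon+O(\eta^2).
\]
Since $N\epsilon\ge1$, we have $\mathbb P_\theta(\Lambda\ne\Lambda')\le3N\delta/\epsilon\le1/8$. Moreover $|\Lambda'|\le4N\epsilon$, and $\mathbb P_\theta(\Lambda<-t)\le e^{-t}$ for all $t>0$. The negative part of $\Lambda'$ thus has mean at most $1+12N^2\delta\le2$. Its positive part then has mean $O(Np^2\epsilon^2+1)$. By Markov's inequality, $\mathbb P_\theta\big(\Lambda>c_3(Np^2\epsilon^2+1)\big)\le1/4$ for a suitable $c_3$, and the lemma follows.
\end{proof}

If a fraction $\hat p$ of the losses is not null, then $f$ is quadratic with Hessian $(\hat pL+(1-\hat p)\mu)I$, and
\[
x^\star=t(\hat p)\,\theta,\qquad\text{where}\quad t(\hat p):=\frac{\hat pL}{\hat pL+(1-\hat p)\mu}.
\]
Let $\gamma:=\frac1{16}\exp(-c_3(np^2+1))$ and $\rho>0$. By comparing volumes, the ball of radius $\rho$ contains at least $(4\gamma)^{-d}$ points at pairwise distances greater than $4\gamma\rho$. One of these points, $w$, satisfies $\mathbb P_\emptyset(\|x_{\rm out}-w\|\le2\gamma\rho)\le(4\gamma)^d$. Take $\theta=w/t(p)$. Since $N\epsilon^2=nd$, Lemma~\ref{lem:group} gives
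\begin{equation}\label{eq:far}
\mathbb P_\theta(\|x_{\rm out}-w\|>2\gamma\rho)\ge1/2 .
\end{equation}

First take $p=1$ and $\rho=D$. Then $x^\star=w$ and all gradients vanish there, so the instance lies in $\mathcal F_q(\zeta,D)$. The Hessian is $LI$, and $\gamma^2\gtrsim e^{-4c_3n}$. So \eqref{eq:far} gives the terms $e^{-cn}D^2$ and $e^{-cn}LD^2$. Since $r\le D$, this already proves the theorem when $n$ is below any fixed constant.

Next take $p=n^{-1/2}$ and $\rho=r/2$, so that $\gamma$ is an absolute constant. We may assume $\sqrt n\ge4/\gamma^2$. As $Np\ge\sqrt n$, Chebyshev's inequality shows that $|\hat p/p-1|\le\gamma$ with probability at least $3/4$. The function $t(p)$ is increasing and $t(p)/p$ is nonincreasing. On this event, therefore, $\|x^\star-w\|\le\gamma\rho$ and $\|x^\star\|\le\frac{17}{16}\rho\le D$.

At $x^\star$, the null losses have gradients of norm $\mu\|x^\star\|$. The gradients sum to zero, so the others have norm at most $\mu\|x^\star\|/\hat p$. On the same event,
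\[
\big(\avg\|\nabla f_i(x^\star)\|^q\big)^{1/q}\le2^{1/q}\mu\|x^\star\|\,\hat p^{\,1/q-1}\le2\mu\rho\,p^{1/q-1}=\zeta .
\]
Together with \eqref{eq:far}, this shows that three things hold with probability at least $1/4$. The instance lies in $\mathcal F_q(\zeta,D)$, its curvature is $\gtrsim\mu+L/\sqrt n$, and $\|x_{\rm out}-x^\star\|\ge\gamma r/2$. Averaging over the instance gives the terms $r^2$ and $(\mu+L/\sqrt n)r^2$. Each supremum is at least the mean of its two lower bounds, which completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}
Either $4^{-m^\star}D^2\le r^2/\sqrt n$ or $4^{-m^\star}\le4\cdot4^{-c_1n}$. In both cases Theorem~\ref{thm:upper} gives the claimed errors.

Let $\ell:=\ln(1+\sqrt{n/\kappa})\le\ln(2n)$. By \eqref{eq:params}, the number of rounds in one run is
\[
\sum_{s=1}^SK_s\lesssim\sum_{s=1}^S\min\{2^s,\sqrt\kappa\}+\frac{S\sqrt\kappa}{\tau^\star}.
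\]
If $n\le\kappa$, the sum on the right is $O(\sqrt n)=O(\sqrt\kappa\,\ell)$. If $n>\kappa$, its terms with $2^s\le\sqrt\kappa$ add up to at most $2\sqrt\kappa$, and there are $O(\ell)$ other terms. The sum is again $O(\sqrt\kappa\,\ell)$. The last term is $O(\sqrt\kappa\,\ell)$ by the choice of $\tau^\star$. One run therefore takes $O(\sqrt\kappa\,\ell)$ rounds and $O(\sqrt\kappa\,\ell\,\tau^\star)=O(\sqrt\kappa\ln(2n))$ gradients per client.

The search takes $4m^\star$ rounds. Started at distance $a$ from $x_i^\star$, the accelerated gradient method has error $O(La^2/t^2)$ in $f_i$ after $t$ steps~\cite{nesterov}. By strong convexity it halves the distance in $O(\sqrt\kappa)$ steps. With restarts, computing $u_i$ thus takes $O(\sqrt\kappa\,m^\star)$ gradients. Finally, a client sends at most one bit during the search, and fewer than one bit in expectation during each run. \qed

\end{document}
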